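\documentclass[pra,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\id}{id}
\allowdisplaybreaks

\begin{document}

\title{A short proof of the reduced two-PPT-extendibility bounds for approximate teleportation and quantum error correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Teleportation with an imperfect resource state and error correction over a noisy channel are both attempts to simulate a $d$-dimensional identity channel. Holdsworth, Singh, and Wilde bounded the error of these tasks from below by optimizing over two-PPT-extendible channels, with an added non-signaling constraint in the case of error correction. They then reduced each bound to a semi-definite program whose matrix sizes do not depend on $d$. We give a short, self-contained proof of both reductions, for every finite-dimensional resource and every $d\geq2$, including the equality of the diamond-distance and infidelity versions of the bounds. We describe an extension channel by six operator-valued expectations of partially transposed permutations. The same six operators describe its partial transposes, and one elementary lemma on two anticommuting operators then yields all of the positivity constraints. The proof uses no Haar integration, no Schur--Weyl duality, and no semi-definite characterization of the diamond distance or the fidelity.
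\end{abstract}

\maketitle

\section{Introduction}

Quantum teleportation turns shared entanglement and classical communication into a noiseless quantum channel \cite{BBC93}. When the shared state is noisy, so is the resulting channel \cite{HHH99}, and it is natural to ask how small the error can be made with local operations and one-way classical communication (one-way LOCC). The corresponding question for a noisy channel, used with an encoder and a decoder, is that of approximate quantum error correction. The two questions have long been known to be related \cite{BDSW96}.

Since the allowed protocols are hard to optimize over, one usually enlarges them to a set with a semi-definite description. Positive-partial-transpose (PPT) constraints were used for this purpose in \cite{Rai01,LM15}, extendibility constraints in \cite{KDWW19}, and their combination in \cite{BBFS21}. Holdsworth, Singh, and Wilde \cite{HSW23} applied two-PPT-extendibility to both of the tasks above. Their main result, Propositions~3 and~9 of \cite{HSW23}, is that the three systems of the target dimension $d$ can be eliminated from the resulting semi-definite programs (SDPs). Six operator variables remain, and their size depends only on the resource.

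The proof in \cite[Appendices~C and~E]{HSW23} takes roughly fifteen two-column pages. It twirls the extension channel over the unitary group, expands the result in a basis of invariant operators taken from \cite{EW01,JV13}, and computes the partial traces and partial transposes of each basis element. For the PPT constraints, it inverts and multiplies $6\times6$ change-of-basis matrices. The objective function is then evaluated through the SDP for the diamond distance.

In this paper, we derive the same two programs by a shorter route, which rests on three observations. First, it is easier to work with expectations of permutations than with expansion coefficients, because a partial transpose can be moved from one factor of a trace to the other. The same six expectations then serve for all three positivity constraints, and the reduced constraints follow by substitution. Second, each of the three bases that we need is generated by a swap $V$ and one operator $D$ with $VD=-DV$ and $D^3=D$, so that a single lemma covers all of them. Third, no twirl is needed. The expectations of any feasible point satisfy the reduced constraints, and any solution of the reduced constraints comes from an explicit feasible point that simulates a depolarizing channel. Both tasks, both error measures, and the case $d=2$ are treated at once.

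Several ingredients are due to others. The closest source is the work of Eggeling and Werner \cite{EW01}. They introduced the operators called $R^k$ and $S^k$ below, found the relations in \eqref{eq:EW}, and tested the positivity of invariant tripartite states through scalar expectations. Our Lemma~\ref{lem:frame} is an operator-valued form of that test; see \cite{PJPY23} for related scalar criteria. The variables of the reduced programs, and the cyclic relabeling that gives the third basis, are those of \cite{HSW23}. Extracting anticommuting operators from a difference of two projections is a classical device \cite{Hal69,ASS94}, and the passage to depolarizing channels is familiar from \cite{HHH99,Rai01,LM15,SW20}. Representation theory gives general methods for reducing unitary-equivariant programs \cite{GO22,GBO23}, and permutation symmetry is used to reduce programs for error correction in \cite{CTV23,KZFB25,BP26}. Those methods have a wider scope than ours, but we know of no derivation of the two explicit programs other than the one in \cite{HSW23}. Our contribution is the proof; the bounds themselves are not new.

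\subsection{Organization of the paper}

Section~\ref{sec:background} fixes notation and recalls the two-PPT-extendibility constraints. Section~\ref{sec:errors} defines the simulation errors. Section~\ref{sec:SDP} states the reduced programs for teleportation and error correction, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:lemma} contains the positivity lemma, and Appendix~\ref{app:proof} contains the rest of the proof. No result of \cite{HSW23} is used in either appendix.

\section{Background on channels and two-PPT-extendibility}
\label{sec:background}

\subsection{States and channels}

All systems are finite-dimensional, and we omit identity factors where no confusion can arise. Let $\Gamma\coloneqq\sum_{j,l}|j\rangle\!\langle l|\otimes|j\rangle\!\langle l|$ be the unnormalized maximally entangled operator. The Choi operator of a map $\mathcal{N}$ is $\Gamma^{\mathcal{N}}\coloneqq(\id\otimes\mathcal{N})(\Gamma)$. The map is a channel exactly when $\Gamma^{\mathcal{N}}\geq0$ and the partial trace of $\Gamma^{\mathcal{N}}$ over the output is the identity.

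We write $T_C$ for the transpose on system $C$, $T$ for the full transpose, and $\mathcal{F}_{CC'}$ for conjugation by the swap operator $V_{CC'}$. The replacer map is
\begin{equation}
\mathcal{R}_C(N)\coloneqq\frac{I_C}{d_C}\otimes\Tr_C[N].
\end{equation}

\subsection{Two-PPT-extendible channels and superchannels}

Let $A$, $B_1$, and $B_2$ have dimension $d\geq2$. The resource lives on systems $\hat{A}\hat{B}$, and $\hat{B}_1$ and $\hat{B}_2$ are copies of $\hat{B}$. We abbreviate
\begin{equation}
H\coloneqq\hat{A}\hat{B}_1\hat{B}_2,\qquad K\coloneqq AB_1B_2.
\end{equation}
A two-PPT-extendible protocol \cite{BBFS21,HSW23} is specified by the Choi operator $M$, acting on $HK$, of an extension in which the receiver is duplicated. For both tasks, $M$ satisfies
\begin{align}
M&\geq0,\label{eq:CP}\\
T_{A\hat{A}}(M)&\geq0,\label{eq:PPTA}\\
T_{B_2\hat{B}_2}(M)&\geq0,\label{eq:PPTB}\\
(\mathcal{F}_{\hat{B}_1\hat{B}_2}\otimes\mathcal{F}_{B_1B_2})(M)&=M,\label{eq:swap}\\
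\mathcal{R}_{\hat{B}_2}(\Tr_{B_2}[M])&=\Tr_{B_2}[M].\label{eq:marg}
\end{align}
For teleportation, the extension maps $A\hat{A}\hat{B}_1\hat{B}_2$ to $B_1B_2$, and trace preservation reads
\begin{equation}
\Tr_{B_1B_2}[M]=I_{AH}.\label{eq:TP}
\end{equation}
For error correction, the protocol is a superchannel, whose extension maps $A\hat{B}_1\hat{B}_2$ to $\hat{A}B_1B_2$. In place of \eqref{eq:TP}, we then require trace preservation and no signaling from the sender to the receivers:
\begin{align}
\Tr_{\hat{A}B_1B_2}[M]&=I_{A\hat{B}_1\hat{B}_2},\label{eq:TPq}\\
\mathcal{R}_A(\Tr_{\hat{A}}[M])&=\Tr_{\hat{A}}[M].\label{eq:NS}
\end{align}

\section{Quantifying the performance of teleportation and error correction}
\label{sec:errors}

Let $\omega_{\hat{A}\hat{B}}$ denote the resource state $\rho$ in the case of teleportation, and the Choi operator $\Gamma^{\mathcal{N}}$ of the resource channel $\mathcal{N}_{\hat{A}\to\hat{B}}$ in the case of error correction. A feasible $M$ simulates the channel $\mathcal{S}_{A\to B_1}$ with Choi operator
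\begin{equation}
\Gamma^{\mathcal{S}}=\frac{1}{d_{\hat{B}}}\Tr_{HB_2}[T(\omega_{\hat{A}\hat{B}_1})M].\label{eq:sim}
\end{equation}
This is indeed a channel. Positivity follows from \eqref{eq:CP}, and for teleportation, trace preservation follows from \eqref{eq:TP}. For error correction, \eqref{eq:swap} and \eqref{eq:marg} show that $\Tr_{B_1B_2}[M]$ acts as the identity on $\hat{B}_1\hat{B}_2$, so that trace preservation follows from \eqref{eq:TPq} and $\Tr_{\hat{B}}[\Gamma^{\mathcal{N}}]=I_{\hat{A}}$.

The normalized diamond distance and the channel infidelity between $\mathcal{S}$ and the identity channel are
\begin{equation}
\delta(\mathcal{S})\coloneqq\sup_\psi\tfrac12\Vert\psi-\mathcal{S}(\psi)\Vert_1,\qquad
\delta^F(\mathcal{S})\coloneqq\sup_\psi\big(1-\Tr[\psi\,\mathcal{S}(\psi)]\big),
\end{equation}
where $\psi$ ranges over pure states of $A$ and a reference system of dimension $d$. Let $e_{\operatorname{2PE}}(\rho)$ and $e^F_{\operatorname{2PE}}(\rho)$ be the infima of $\delta(\mathcal{S})$ and $\delta^F(\mathcal{S})$ over all $M$ satisfying \eqref{eq:CP}--\eqref{eq:TP}. Let $e_{\operatorname{2PENS}}(\mathcal{N})$ and $e^F_{\operatorname{2PENS}}(\mathcal{N})$ be the infima over all $M$ satisfying \eqref{eq:CP}--\eqref{eq:marg}, \eqref{eq:TPq}, and \eqref{eq:NS}.

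A one-way LOCC teleportation protocol becomes a feasible $M$ once its decoder is duplicated, and so does a code assisted by common randomness. These quantities are therefore lower bounds on the errors of such protocols.

\section{Reduced SDPs based on two-PPT-extendibility}
\label{sec:SDP}

The variables are sextuples $\mathbf{N}=(N^+,N^-,N^0,N^1,N^2,N^3)$ of operators on $H$. With $\sigma^0,\ldots,\sigma^3$ the Pauli matrices, we write $\mathbf{N}\succeq0$ if
\begin{equation}
N^+\geq0,\qquad N^-\geq0,\qquad
\sum_{k=0}^3\sigma^k\otimes N^k=
\begin{bmatrix}N^0+N^3&N^1-iN^2\\N^1+iN^2&N^0-N^3\end{bmatrix}\geq0.
\label{eq:succ}
\end{equation}
This condition is unchanged if $N^+$, $N^-$, and the quadruple $(N^0,\ldots,N^3)$ are rescaled by three positive numbers. Linear maps act on sextuples entry by entry.

Set $s\coloneqq\sqrt{d^2-1}$. Given a sextuple $\mathbf{M}$, define
\begin{equation}
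P\coloneqq\frac{dM^0+M^1+sM^2}{2d},\qquad Q\coloneqq M^++M^-+M^0-P,
\end{equation}
the sextuple $\mathbf{G}$ by
\begin{equation}
\begin{aligned}
G^\pm&\coloneqq2M^\pm+(d\pm2)(M^1\pm M^0),\\
G^0&\coloneqq M^++M^-+\tfrac12(M^0-dM^1),&\qquad G^2&\coloneqq\tfrac{\sqrt3}{2}sM^2,\\
G^1&\coloneqq M^+-M^-+\tfrac12(M^1-dM^0),&G^3&\coloneqq\tfrac{\sqrt3}{2}sM^3,
\end{aligned}
\end{equation}
and the sextuple $\mathbf{E}$ by
\begin{equation}
\begin{aligned}
E^\pm&\coloneqq dM^\pm+(d\pm2)\big(M^\mp\pm\tfrac12(dM^0-M^1-sM^2)\big),\\
s^2E^0&\coloneqq d(M^+-M^-)+\tfrac12\big((d^2-2)M^0+dM^1+dsM^2\big),\\
s^2E^1&\coloneqq M^--M^++\tfrac12\big(dM^0+(2d^2-3)M^1-sM^2\big),\\
sE^2&\coloneqq M^+-M^-+\tfrac12(M^1-dM^0-sM^2),\\
E^3&\coloneqq M^3.
\end{aligned}
\end{equation}
Finally, let $\epsilon_k\coloneqq1$ for $k\in\{+,-,0,1\}$ and $\epsilon_k\coloneqq-1$ for $k\in\{2,3\}$.

\subsection{Reduced SDP for approximate teleportation}

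\begin{proposition}[{\cite[Proposition~3]{HSW23}}]
\label{prop:tele}
For every $d\geq2$ and every finite-dimensional state $\rho_{\hat{A}\hat{B}}$,
\begin{equation}
e_{\operatorname{2PE}}(\rho)=e^F_{\operatorname{2PE}}(\rho)=1-\sup_{\mathbf{M}}\frac{1}{d_{\hat{B}}}\Tr[T(\rho_{\hat{A}\hat{B}_1})P],
\end{equation}
where $M^-=0$ if $d=2$, and the supremum is subject to
\begin{gather}
\mathbf{M}\succeq0,\qquad T_{\hat{A}}(\mathbf{G})\succeq0,\qquad T_{\hat{A}\hat{B}_1}(\mathbf{E})\succeq0,\label{eq:r-pos}\\
\mathcal{F}_{\hat{B}_1\hat{B}_2}(M^k)=\epsilon_kM^k\quad\text{for all }k,\label{eq:r-swap}\\
\mathcal{R}_{\hat{B}_2}(P)=P,\label{eq:r-P}\\
M^++M^-+M^0=I_H.\label{eq:r-TP}
\end{gather}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

\subsection{Reduced SDP for approximate quantum error correction}

Below, a bar denotes the partial trace over $\hat{A}$, so that $\bar{M}^k\coloneqq\Tr_{\hat{A}}[M^k]$.

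\begin{proposition}[{\cite[Proposition~9]{HSW23}}]
\label{prop:qec}
For every $d\geq2$ and every finite-dimensional channel $\mathcal{N}_{\hat{A}\to\hat{B}}$,
\begin{equation}
e_{\operatorname{2PENS}}(\mathcal{N})=e^F_{\operatorname{2PENS}}(\mathcal{N})=1-\sup_{\mathbf{M}}\frac{1}{d_{\hat{B}}}\Tr[T(\Gamma^{\mathcal{N}}_{\hat{A}\hat{B}_1})P],
\end{equation}
where $M^-=0$ if $d=2$, and the supremum is subject to \eqref{eq:r-pos}--\eqref{eq:r-P} and
\begin{gather}
\mathcal{R}_{\hat{B}_2}(Q)=Q,\label{eq:r-Q}\\
\bar{M}^++\bar{M}^-+\bar{M}^0=I_{\hat{B}_1\hat{B}_2},\label{eq:r-TPq}\\
\begin{aligned}
2d(d\pm1)\bar{M}^\pm&=(d\pm2)(d\mp1)(2\bar{M}^\pm+\bar{M}^0\pm\bar{M}^1),\\
\tfrac12ds^2\bar{M}^0&=dI-(\bar{M}^+-\bar{M}^-+\bar{M}^1),\\
\tfrac12ds^2\bar{M}^1&=d(\bar{M}^+-\bar{M}^-+\bar{M}^1)-I,\\
\bar{M}^2&=\bar{M}^3=0.
\end{aligned}\label{eq:r-NS}
\end{gather}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:proof}.
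\end{proof}

\begin{remark}
These are the programs of \cite{HSW23}, in the same variables. We have only cleared denominators, moved the partial transposes out of the definitions of $\mathbf{G}$ and $\mathbf{E}$, and omitted the constraint $M^0\geq0$, which follows from \eqref{eq:succ}. When $d=2$ and $M^-=0$, both $G^-$ and $E^-$ vanish, and the first line of \eqref{eq:r-NS} with the lower signs reads $0=0$. These are exactly the constraints that \cite{HSW23} removes in that case.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have rederived the reduced two-PPT-extendibility programs of \cite{HSW23} from one positivity lemma and one change of variables. The proof also explains the long list of coefficients in those programs. Up to positive factors, $\mathbf{G}$ lists the expectations of the standard basis of the permutation algebra, while $\mathbf{E}$ is $\mathbf{M}$ with three of its six expectations cyclically permuted.

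We mention two directions for further work.
\begin{enumerate}
\item Expectations of permutations behave in the same way under partial transposition for any number of receivers, but Lemma~\ref{lem:frame} is tailored to two. Larger extensions can be approached with the tools of \cite{GO22,GBO23}, and it would be useful to know whether three receivers still admit an elementary treatment.
\item It is natural to try the same argument on other targets with unitary covariance, such as the swap channel of bidirectional teleportation \cite{SW20}.
\end{enumerate}

\begin{thebibliography}{KDWW19}

\bibitem[ASS94]{ASS94}
J.~Avron, R.~Seiler, and B.~Simon. The index of a pair of projections. \emph{Journal of Functional Analysis}, 120(1):220--237, 1994.

\bibitem[BBC+93]{BBC93}
C.~H. Bennett, G.~Brassard, C.~Cr\'epeau, R.~Jozsa, A.~Peres, and W.~K. Wootters. Teleporting an unknown quantum state via dual classical and Einstein-Podolsky-Rosen channels. \emph{Physical Review Letters}, 70(13):1895--1899, 1993.

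\bibitem[BBFS21]{BBFS21}
M.~Berta, F.~Borderi, O.~Fawzi, and V.~Scholz. Semidefinite programming hierarchies for constrained bilinear optimization. \emph{Mathematical Programming}, 194:781--829, 2021. arXiv:1810.12197.

\bibitem[BDSW96]{BDSW96}
C.~H. Bennett, D.~P. DiVincenzo, J.~A. Smolin, and W.~K. Wootters. Mixed-state entanglement and quantum error correction. \emph{Physical Review A}, 54(5):3824--3851, 1996.

\bibitem[BP26]{BP26}
B.~Bergh and M.~Parentin. Permutation invariant optimization problems in quantum information theory: A framework for channel fidelity and beyond. 2026. arXiv:2604.27040.

\bibitem[CTV23]{CTV23}
Y.~M. Chee, H.~Ta, and V.~K. Vu. Efficient approximation of quantum channel fidelity exploiting symmetry. 2023. arXiv:2308.15884.

\bibitem[EW01]{EW01}
T.~Eggeling and R.~F. Werner. Separability properties of tripartite states with $U\otimes U\otimes U$ symmetry. \emph{Physical Review A}, 63(4):042111, 2001. arXiv:quant-ph/0010096.

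\bibitem[GBO23]{GBO23}
D.~Grinko, A.~Burchardt, and M.~Ozols. Gelfand-Tsetlin basis for partially transposed permutations, with applications to quantum information. 2023. arXiv:2310.02252.

\bibitem[GO22]{GO22}
D.~Grinko and M.~Ozols. Linear programming with unitary-equivariant constraints. 2022. arXiv:2207.05713.

\bibitem[Hal69]{Hal69}
P.~R. Halmos. Two subspaces. \emph{Transactions of the American Mathematical Society}, 144:381--389, 1969.

\bibitem[HHH99]{HHH99}
M.~Horodecki, P.~Horodecki, and R.~Horodecki. General teleportation channel, singlet fraction, and quasidistillation. \emph{Physical Review A}, 60(3):1888--1898, 1999.

\bibitem[HSW23]{HSW23}
T.~Holdsworth, V.~Singh, and M.~M. Wilde. Quantifying the performance of approximate teleportation and quantum error correction via symmetric 2-PPT-extendible channels. \emph{Physical Review A}, 107:012428, 2023. arXiv:2207.06931. Numbering refers to the arXiv version.

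\bibitem[JV13]{JV13}
P.~D. Johnson and L.~Viola. Compatible quantum correlations: Extension problems for Werner and isotropic states. \emph{Physical Review A}, 88(3):032323, 2013.

\bibitem[KDWW19]{KDWW19}
E.~Kaur, S.~Das, M.~M. Wilde, and A.~Winter. Extendibility limits the performance of quantum processors. \emph{Physical Review Letters}, 123(7):070502, 2019.

\bibitem[KZFB25]{KZFB25}
G.~Ko{\ss}mann, J.~A. Zeiss, O.~Fawzi, and M.~Berta. On approximate quantum error correction for symmetric noise. 2025. arXiv:2507.12326.

\bibitem[LM15]{LM15}
D.~Leung and W.~Matthews. On the power of PPT-preserving and non-signalling codes. \emph{IEEE Transactions on Information Theory}, 61(8):4486--4499, 2015.

\bibitem[PJPY23]{PJPY23}
S.-J. Park, Y.-G. Jung, J.~Park, and S.-G. Youn. A universal framework for entanglement detection under group symmetry. 2023. arXiv:2301.03849.

\bibitem[Rai01]{Rai01}
E.~M. Rains. A semidefinite program for distillable entanglement. \emph{IEEE Transactions on Information Theory}, 47(7):2921--2933, 2001.

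\bibitem[SW20]{SW20}
A.~U. Siddiqui and M.~M. Wilde. Quantifying the performance of bidirectional quantum teleportation. 2020. arXiv:2010.07905.

\end{thebibliography}

\appendix

\section{Positivity from two anticommuting operators}
\label{app:lemma}

Let $V$ and $D$ be Hermitian operators on $K$ such that
\begin{equation}
V^2=I,\qquad VD=-DV,\qquad D^3=D.\label{eq:VD}
\end{equation}
The \emph{frame} that they generate is the sextuple $\mathbf{J}$ with entries
\begin{equation}
J^\pm\coloneqq\tfrac12(I\pm V)(I-D^2),\quad J^0\coloneqq D^2,\quad J^1\coloneqq VD^2,\quad J^2\coloneqq D,\quad J^3\coloneqq-iVD.
\label{eq:frame}
\end{equation}
The \emph{$\mathbf{J}$-coordinates} of an operator $N$ on $HK$ are the operators $N^k\coloneqq\frac1d\Tr_K[J^kN]$ on $H$. We say that $N$ \emph{lies over} a space of operators on $K$ if it is a sum of tensor products whose $K$ factors belong to that space.

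\begin{lemma}
\label{lem:frame}
Let $\mathbf{J}$ be a frame.
\begin{enumerate}
\item[(a)] Every sextuple $\mathbf{N}$ such that $N^k=0$ whenever $J^k=0$ is the sextuple of coordinates of exactly one operator lying over $\operatorname{span}\mathbf{J}$, namely
\begin{equation}
N=d\sum_{k\,:\,J^k\neq0}\frac{N^k\otimes J^k}{\Tr[(J^k)^2]}.\label{eq:lift}
\end{equation}
\item[(b)] If $N\geq0$, then $\mathbf{N}\succeq0$. The converse holds if $N$ lies over $\operatorname{span}\mathbf{J}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $D^2$ is a projection that commutes with $V$. Hence $J^+$, $J^-$, and $J^0$ are mutually orthogonal projections that sum to $I$. The operators $J^1$, $J^2$, and $J^3$ are supported on the range of $J^0$, where $J^1$ and $J^3$ are anticommuting Hermitian involutions and $J^2=iJ^1J^3$. Take an orthonormal basis $\xi_1,\ldots,\xi_n$ of the $+1$ eigenspace of $J^3$, and set $|0\rangle|j\rangle\coloneqq\xi_j$ and $|1\rangle|j\rangle\coloneqq V\xi_j$. This identifies the range of $J^0$ with $\mathbb{C}^2\otimes\mathbb{C}^n$ in such a way that
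\begin{equation}
J^k=\sigma^k\otimes I_n,\qquad k=0,1,2,3.
\end{equation}
In particular, the six operators are Hermitian and orthogonal in the Hilbert--Schmidt inner product, which gives (a).

If $N\geq0$, then $dN^\pm=\Tr_K[J^\pm NJ^\pm]\geq0$, and expanding in Pauli matrices gives
\begin{equation}
d\sum_{k=0}^3N^k\otimes\sigma^k=2\Tr_{\mathbb{C}^n}[J^0NJ^0]\geq0.
\end{equation}
Conversely, \eqref{eq:lift} is a direct sum of positive multiples of $N^+\otimes J^+$, $N^-\otimes J^-$, and $\sum_{k=0}^3N^k\otimes\sigma^k\otimes I_n$. This proves (b).
\end{proof}

\section{Proof of Propositions~\ref{prop:tele} and~\ref{prop:qec}}
\label{app:proof}

\subsection{Three frames}

On $K$, define the Hermitian operators
\begin{equation}
V\coloneqq V_{B_1B_2},\quad X\coloneqq V_{AB_1},\quad Y\coloneqq V_{AB_2}=VXV,\quad Z\coloneqq V(X+Y),\quad W\coloneqq-iV(X-Y).
\end{equation}
Since $VX$ and $VY$ are the two cyclic permutations, the operators $I,V,X,Y,Z,W$ span the space $\mathbb{P}$ of linear combinations of permutations of $A$, $B_1$, and $B_2$. Note that $X-Y$ anticommutes with $V$.

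\emph{A frame for $\mathbb{P}$.} We have $(X-Y)^2=2I-Z$. Multiplying a transposition by $Z$ gives the sum of the other two, so $Z(X-Y)=-(X-Y)$. Thus $D=(X-Y)/\sqrt3$ satisfies \eqref{eq:VD}. The resulting frame $\mathbf{R}$ is
\begin{equation}
R^\pm=\frac{I+Z\pm(V+X+Y)}{6},\quad R^0=\frac{2I-Z}{3},\quad R^1=\frac{2V-X-Y}{3},\quad R^2=\frac{X-Y}{\sqrt3},\quad R^3=\frac{W}{\sqrt3}.
\label{eq:R}
\end{equation}
Its span contains $I=R^++R^-+R^0$ and $V=R^+-R^-+R^1$, and therefore also $Z$, $X\pm Y$, and $W$. So $\mathbf{R}$ spans $\mathbb{P}$.

\emph{A frame for $T_A(\mathbb{P})$.} Let a tilde denote $T_A$, which commutes with multiplication by $V$ on either side. Since $\tilde{X}=\Gamma_{AB_1}$, we have
\begin{equation}
\tilde{X}^2=d\tilde{X},\qquad\tilde{X}V\tilde{X}=\tilde{X}.\label{eq:EW}
\end{equation}
It follows that $\tilde{Y}^2=d\tilde{Y}$, $\tilde{X}\tilde{Y}=V\tilde{Y}$, and $\tilde{Y}\tilde{X}=V\tilde{X}$, so that
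\begin{equation}
(\tilde{X}-\tilde{Y})^2=(dI-V)(\tilde{X}+\tilde{Y}),\qquad(\tilde{X}+\tilde{Y})(\tilde{X}-\tilde{Y})=(dI+V)(\tilde{X}-\tilde{Y}).
\end{equation}
Since $(dI-V)(dI+V)=s^2I$, the operator $D=(\tilde{X}-\tilde{Y})/s$ satisfies \eqref{eq:VD}. By \eqref{eq:frame}, the resulting frame is $\mathbf{S}=T_A(\Sigma(I,V,X,Y,Z,W))$, where the linear map $\Sigma(u,v,x,y,z,w)$ has entries
\begin{equation}
\Sigma^\pm=\frac12\Big(u\pm v-\frac{x+y\pm z}{d\pm1}\Big),\quad
\Sigma^0=\frac{d(x+y)-z}{s^2},\quad
\Sigma^1=\frac{dz-x-y}{s^2},\quad
\Sigma^2=\frac{x-y}{s},\quad
\Sigma^3=\frac{w}{s}.
\label{eq:Sigma}
\end{equation}
This map is invertible: $\mathbf{M}=\Sigma(u,v,x,y,z,w)$ is equivalent to
\begin{equation}
\begin{aligned}
u&=M^++M^-+M^0,&\qquad x+y&=dM^0+M^1,&\qquad x-y&=sM^2,\\
v&=M^+-M^-+M^1,&z&=M^0+dM^1,&w&=sM^3.
\end{aligned}
\label{eq:inv}
\end{equation}
Hence $\mathbf{S}$ spans $T_A(\mathbb{P})$. The traces of $I,V,X,Y,Z,W$ are $d^3,d^2,d^2,d^2,2d,0$, so
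\begin{equation}
\Tr[S^0]=2d,\qquad\Tr[S^\pm]=\tfrac12d(d\pm2)(d\mp1).
\end{equation}
As $S^\pm$ are projections and the other entries square to $S^0$, the only entry of $\mathbf{S}$ that can vanish is $S^-$, and it vanishes exactly when $d=2$.

\emph{A frame for $T_{B_1}(\mathbb{P})$.} Relabel the systems by $A\to B_1\to B_2\to A$. This is conjugation by a cyclic permutation, so it fixes $Z$ and $W$. It also sends $(V,X,Y)$ to $(Y,V,X)$ and $T_A$ to $T_{B_1}$. It therefore carries $\mathbf{S}$ to the frame
\begin{equation}
\mathbf{C}=T_{B_1}(\Sigma(I,Y,V,X,Z,W)),\label{eq:C}
\end{equation}
which spans $T_{B_1}(\mathbb{P})$.

\subsection{Coordinates of an extension}

Let $M$ be any operator on $HK$. For $O\in\mathbb{P}$, define the operator-valued expectation
\begin{equation}
\langle O\rangle\coloneqq\frac1d\Tr_K[T_A(O)M],
\end{equation}
and let $u,v,x,y,z,w$ be the expectations of $I,V,X,Y,Z,W$. Let $\mathbf{M}$ be the sextuple of $\mathbf{S}$-coordinates of $M$. Then $\mathbf{M}=\Sigma(u,v,x,y,z,w)$, so \eqref{eq:inv} holds. In particular,
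\begin{equation}
x=dP,\qquad u=P+Q.\label{eq:xu}
\end{equation}

Call $M$ \emph{reduced} if it lies over $T_A(\mathbb{P})$. When $d=2$, every $M$ has $M^-=0$. By Lemma~\ref{lem:frame}(a), every sextuple, with $M^-=0$ if $d=2$, comes from exactly one reduced $M$.

We say that a constraint on $M$ \emph{translates} to a constraint on $\mathbf{M}$ if the first implies the second for every $M$, and the two are equivalent for reduced $M$. We now translate each of \eqref{eq:CP}--\eqref{eq:NS}.

\subsection{Complete positivity and PPT conditions}

Lemma~\ref{lem:frame}(b), applied with the frame $\mathbf{S}$, translates \eqref{eq:CP} to $\mathbf{M}\succeq0$.

By taking the full transpose, \eqref{eq:PPTB} is equivalent to $T_{A\hat{A}B_1\hat{B}_1}(M)\geq0$. If $M$ is reduced, then $T_{A\hat{A}}(M)$ lies over $\mathbb{P}$, and $T_{A\hat{A}B_1\hat{B}_1}(M)$ lies over $T_{B_1}(\mathbb{P})$. Moreover, for every $M$ and every $O\in\mathbb{P}$, moving the transposes on $K$ across the trace gives
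\begin{equation}
\frac1d\Tr_K[O\,T_{A\hat{A}}(M)]=T_{\hat{A}}(\langle O\rangle),\qquad
\frac1d\Tr_K[T_{B_1}(O)\,T_{A\hat{A}B_1\hat{B}_1}(M)]=T_{\hat{A}\hat{B}_1}(\langle O\rangle).
\end{equation}
Lemma~\ref{lem:frame}(b), applied with the frames $\mathbf{R}$ and $\mathbf{C}$, thus translates \eqref{eq:PPTA} and \eqref{eq:PPTB} to
\begin{equation}
T_{\hat{A}}(\langle\mathbf{R}\rangle)\succeq0,\qquad T_{\hat{A}\hat{B}_1}(\Sigma(u,y,v,x,z,w))\succeq0.\label{eq:PPTshort}
\end{equation}

It only remains to substitute \eqref{eq:inv}, which gives
\begin{equation}
u\pm v=2M^\pm+M^0\pm M^1,\qquad x+y\pm z=(d\pm1)(M^0\pm M^1).\label{eq:pm}
\end{equation}
From \eqref{eq:R}, we get
\begin{equation}
\begin{gathered}
6\langle R^\pm\rangle=(u\pm v)\pm(x+y\pm z)=G^\pm,\\
3\big(\langle R^0\rangle,\ldots,\langle R^3\rangle\big)=\big(2u-z,\;2v-x-y,\;\sqrt3(x-y),\;\sqrt3w\big)=2(G^0,\ldots,G^3).
\end{gathered}
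\end{equation}
For the entries of $\Sigma(u,y,v,x,z,w)$, we use $x,y=\frac12(dM^0+M^1\pm sM^2)$ to get
\begin{equation}
\begin{aligned}
2(d\pm1)\Sigma^\pm&=(d\pm1)u-v-(x+y\pm z)\pm(d\pm2)y\\
&=dM^\pm+(d\pm2)\big(M^\mp\pm(y-M^1)\big)=E^\pm,\\
(\Sigma^0,\ldots,\Sigma^3)&=\Big(\frac{d(v+x)-z}{s^2},\;\frac{dz-v-x}{s^2},\;\frac{v-x}{s},\;\frac{w}{s}\Big)=(E^0,\ldots,E^3).
\end{aligned}
\end{equation}
All scale factors are positive, so \eqref{eq:CP}--\eqref{eq:PPTB} translate to \eqref{eq:r-pos}.

\subsection{Permutation covariance condition}

By \eqref{eq:VD} and \eqref{eq:frame}, we have $VS^kV=\epsilon_kS^k$. The left side of \eqref{eq:swap} therefore has coordinates $\epsilon_k\mathcal{F}_{\hat{B}_1\hat{B}_2}(M^k)$, and it is reduced if $M$ is. A reduced operator is determined by its coordinates, so \eqref{eq:swap} translates to \eqref{eq:r-swap}.

\subsection{Marginal and trace preservation conditions}

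Write $\Gamma$ for $\Gamma_{AB_1}$. By \eqref{eq:xu},
\begin{equation}
P+Q=\frac1d\Tr_{AB_1}\big[\Tr_{B_2}[M]\big],\qquad P=\frac{1}{d^2}\Tr_{AB_1}\big[\Gamma\,\Tr_{B_2}[M]\big].\label{eq:PQ}
\end{equation}
For every $M$, it follows that \eqref{eq:marg} implies \eqref{eq:r-P} and \eqref{eq:r-Q}, that \eqref{eq:TP} implies \eqref{eq:r-TP}, and that \eqref{eq:TPq} implies \eqref{eq:r-TPq}.

Now let $M$ be reduced. Tracing $B_2$ out of a permutation leaves a multiple of $I$ or of $V_{AB_1}$. Hence $\Tr_{B_2}[M]$ lies over the span of $\Gamma$ and $\Gamma^\perp\coloneqq(dI-\Gamma)/s^2$. These two operators satisfy
\begin{equation}
\Gamma,\Gamma^\perp\geq0,\qquad\Gamma\Gamma^\perp=0,\qquad\Tr_{B_1}[\Gamma]=\Tr_{B_1}[\Gamma^\perp]=I_A,\label{eq:Gperp}
\end{equation}
and \eqref{eq:PQ} identifies their coefficients:
\begin{equation}
\Tr_{B_2}[M]=P\otimes\Gamma+Q\otimes\Gamma^\perp,\qquad\Tr_{B_1B_2}[M]=(P+Q)\otimes I_A.\label{eq:iso}
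\end{equation}
All three implications can therefore be reversed. In the case of teleportation, $Q=I-P$, so \eqref{eq:r-Q} follows from \eqref{eq:r-P} and can be omitted.

\subsection{Non-signaling condition}

The map $\mathcal{R}_A$ is self-adjoint with respect to the trace, commutes with multiplication by $V$, and sends $\tilde{X}$ and $\tilde{Y}$ to $I/d$. It thus sends $(I,V,\tilde{X},\tilde{Y},\tilde{Z},\tilde{W})$ to $(I,V,I/d,I/d,2V/d,0)$. Consequently, $\mathcal{R}_A(M)$ has expectations $(u,v,u/d,u/d,2v/d,0)$, and it is reduced if $M$ is. By Lemma~\ref{lem:frame}(a), with $\hat{B}_1\hat{B}_2$ in place of $H$, the constraint \eqref{eq:NS} translates to
\begin{equation}
\bar{\mathbf{M}}=\Sigma(\bar{u},\bar{v},\bar{u}/d,\bar{u}/d,2\bar{v}/d,0).
\end{equation}
Entry by entry, this says that
\begin{equation}
\bar{M}^\pm=\frac{(d\pm2)(d\mp1)}{2d(d\pm1)}(\bar{u}\pm\bar{v}),\qquad
\bar{M}^0=\frac{2(d\bar{u}-\bar{v})}{ds^2},\qquad
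\bar{M}^1=\frac{2(d\bar{v}-\bar{u})}{ds^2},\qquad
\bar{M}^2=\bar{M}^3=0.
\end{equation}
Under \eqref{eq:r-TPq}, which states that $\bar{u}=I$, these equations become \eqref{eq:r-NS} by \eqref{eq:inv} and \eqref{eq:pm}.

\subsection{Evaluation of the simulation errors}

Fix either task, and let $f^\star$ be the supremum in the corresponding proposition. For a feasible $M$, \eqref{eq:sim} and \eqref{eq:PQ} show that the objective function of $\mathbf{M}$ is the entanglement fidelity of the simulated channel:
\begin{equation}
f\coloneqq\frac{1}{d_{\hat{B}}}\Tr[T(\omega_{\hat{A}\hat{B}_1})P]=\frac{1}{d^2}\Tr[\Gamma\,\Gamma^{\mathcal{S}}].
\end{equation}
For a pure state $\psi$ and any state $\tau$, we have $\frac12\Vert\psi-\tau\Vert_1\geq\Tr[\psi(\psi-\tau)]=1-\Tr[\psi\tau]$. Together with the choice $\psi=\Gamma/d$ in the definition of $\delta^F$, this gives
\begin{equation}
\delta(\mathcal{S})\geq\delta^F(\mathcal{S})\geq1-f\geq1-f^\star,
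\end{equation}
where the last step holds because $\mathbf{M}$ is feasible for the reduced program.

Conversely, take any feasible sextuple $\mathbf{M}$, with objective value $f$. The reduced operator $M$ with these coordinates satisfies all of the original constraints, by the translations above. By \eqref{eq:sim} and \eqref{eq:iso}, the channel that it simulates has Choi operator $f\Gamma+g\Gamma^\perp$ for some scalar $g$. Since $\mathcal{S}$ is a channel, \eqref{eq:Gperp} forces $g=1-f\geq0$. Also by \eqref{eq:Gperp}, $\Gamma^\perp$ is the Choi operator of a channel $\mathcal{D}$. Hence $\id-\mathcal{S}=(1-f)(\id-\mathcal{D})$, and
\begin{equation}
\delta(\mathcal{S})=(1-f)\,\delta(\mathcal{D})\leq1-f.
\end{equation}
Taking the supremum over $\mathbf{M}$ shows that the infima of $\delta$ and $\delta^F$ both equal $1-f^\star$. This proves Propositions~\ref{prop:tele} and~\ref{prop:qec}.\ \rule{0.5em}{0.5em}

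\end{document}
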